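\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\A{\mathbb A}
\def\B{\mathbb B}
\def\D{\mathbb D}
\def\G{\mathbb G}
\def\U{\mathbb U}
\def\V{\mathbb V}
\def\W{\mathbb W}
\def\X{\mathbb X}
\def\Y{\mathbb Y}
\def\Z{\mathbb Z}
\def\fif{\varphi}
\def\fK{\mathit{f}\mathcal K}
\def\fP{\mathit{f}\mathrm{Pois}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Operator convex regression conditions]{OPERATOR CONVEX REGRESSION CONDITIONS FOR FREE--KUMMER AND FREE--POISSON DISTRIBUTIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\U,\V)$ be the HV transform of a free pair $(\X,\Y)$ of bounded, non-negative, non-degenerate random variables. Let $h$ be a non-constant linear-fractional function on $(0,\infty)$ and let $F$ be any non-affine operator convex function on its range. We prove that $h(\V)$ and $F(h(\V))$ have constant regressions on $\U$ if and only if $\X$ is free--Kummer and $\Y$ is free--Poisson, with matching parameters. Invertibility of $\X$ is assumed only when $h$ or $F\circ h$ is unbounded near zero. In particular, the three known pairs of conditional moments extend to all pairs of real orders $(1,r)$ and $(-1,-r)$ with $-1\le r\le2$, $r\neq1$, where order zero stands for the logarithm.
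\end{abstract}

\maketitle

\section{Introduction}

Many classical laws are singled out by the independence of two statistics, and many results of this kind have versions in which freeness takes the place of independence. Usually two constant conditional moments are already enough. We study which functions can replace these moments in the free characterization of the Kummer and Poisson laws.

Hamza and Vallois \cite{HV16} observed that the map
$$(x,y)\mapsto\Big(\frac y{1+x},\ x\Big(1+\frac y{1+x}\Big)\Big)$$
sends a suitable independent Kummer--Gamma pair to another such pair. This is known as the {\bf HV property}. Regression converses were found by Piliszek and Weso\l owski \cite{PW18}. For non-negative non-commutative random variables $\X,\Y$ the map reads
\begin{equation}\label{uv}
\U=(1+\X)^{-1/2}\,\Y\,(1+\X)^{-1/2},\qquad \V=(1+\U)^{1/2}\,\X\,(1+\U)^{1/2}.
\end{equation}
Suppose that $\X$ and $\Y$ are free, bounded and non-degenerate, and that $\fif(\V^k|\U)$ and $\fif(\V^l|\U)$ are scalars. Then $\X$ is known to be free--Kummer and $\Y$ free--Poisson in the following cases:
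\begin{itemize}
\item $(k,l)=(1,-1)$, which is the main theorem of Piliszek \cite{Pi19};
\item $(k,l)=(1,2)$ and $(k,l)=(-1,-2)$, by \'Swieca \cite{Sw24}, who also gave a new proof in the first case and extended the free--Kummer family to the full range of parameters.
\end{itemize}
The results for the dual Lukacs property \cite{SW14,Sz14,SW20} and for the Matsumoto--Yor property \cite{Sw21} also concern small integer orders. For such orders each regression becomes an algebraic equation between a few transforms. For $\V^{1/2}$ or $\log\V$ one gets a nonlinear integral equation instead.

We show that the three pairs above belong to an infinite-dimensional family. Let $h$ be a non-constant linear-fractional function without a pole in $(0,\infty)$, and let $F$ be a non-affine operator convex function on $h((0,\infty))$. If $h$ or $F\circ h$ is unbounded near zero, assume that $\X$ is invertible. Our main result, Theorem \ref{main}, says that for $\X,\Y$ as above
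$$\fif\big(h(\V)\,\big|\,\U\big)\qquad\text{and}\qquad\fif\big(F(h(\V))\,\big|\,\U\big)$$
are both scalars exactly when $(\X,\Y)$ is a free--Kummer and free--Poisson pair with matching parameters. The theorem of \cite{Pi19} corresponds to $h(v)=v$, $F(w)=1/w$. The two further cases of \cite{Sw24} correspond to $h(v)=v^{\pm1}$, $F(w)=w^2$.

The proof does not solve the integral equation. The first regression lets us continue the function $q\mapsto1/S_\Y(-q)$ to a larger interval. On that interval an inequality of Hardy type provides a single linear functional which has the same sign on all extreme rays of the cone of operator convex functions. Hence the contributions of different rays cannot cancel.

Subordination \cite{Bi98} has been used in characterization problems in \cite{EFS,SW20,Sw24}. In Section \ref{sec3} we use it to compute the trace of a product of resolvents of $\U$ and $\V$. Section \ref{sec4} contains the inequality. The characterization is stated in Section \ref{sec5}, along with an example in which a single regression is not enough. The proofs follow the concluding remarks.

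\section{Preliminaries}

We refer to \cite{NS} for the background on free probability. Throughout, $\mathcal A$ is a von Neumann algebra with a faithful normal tracial state $\fif$, and $\fif(\cdot|\U)$ is the trace-preserving conditional expectation onto $W^*(\U)$. Scalars are identified with multiples of the unit, and fractions are used for commuting elements.

The variables $\X,\Y\in\mathcal A$ are always \emph{free, non-negative and non-degenerate}, the last word meaning that they are not scalars. We define $\U,\V$ by \eqref{uv} and put $\Z=1+\X$. Note that $\V$ is invertible if and only if $\X$ is.

For a function $g$ we write $g[q,c]=(g(q)-g(c))/(q-c)$, and $g[c,c]=g'(c)$. The symbol $g_1\equiv g_2$ means that \emph{$g_1-g_2$ is an affine function of $q$}. A function is called analytic on a set if it is analytic in a neighbourhood of this set. On $[0,\infty]$ we use the coordinate $\lambda_t=t/(1+t)\in[0,1]$, which gives a meaning to analyticity at $t=\infty$.

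\subsection{Analytical tools}
The map $a\mapsto\fif(a/(\Z+a))$ is concave and has a positive derivative on $(-1,\infty)$. Its range is $(q_-,1)$, where $-\infty\le q_-<0$. We denote the inverse by $a=a(q)$, so that
$$q=\fif\Big(\frac{a(q)}{\Z+a(q)}\Big).$$
The function $a$ is analytic, increasing and convex. It has a simple zero at $0$ and a simple pole at $1$. If $\X$ is invertible, then $q_-$ is finite, $a$ is analytic at $q_-$, and $a(q_-)=-1$. We set
$$
\begin{array}{lll}
I=[q_-,1],& T=[0,\infty]&\text{if $\X$ is invertible},\\[2pt]
I=(q_-,1],& T=(0,\infty]&\text{otherwise}.
\end{array}
$$

Let $1-q_+$ be the mass of the distribution of $\Y$ at zero. For $0<q<q_+$ define $\eta(q)>0$ by $q=\fif(\Y/(\Y+\eta(q)))$, and put
$$\omega(q)=\frac{q\,\eta(q)}{1-q}=\frac1{S_\Y(-q)},$$
where $S_\Y$ is the $S$--transform. This function is analytic on $[0,q_+)$, with $\omega(0)=\fif(\Y)$. Since $\omega=1/\fif((\Y+\eta)^{-1})-\eta$, the Cauchy--Schwarz inequality gives $d\omega/d\eta>0$. Thus $\omega'(q)<0$ on $(0,q_+)$. If $q_+<1$, then $\omega(q)\to0$ as $q\to q_+$.

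It follows that for each non-zero $\A\ge0$ in $W^*(\X)$ the equation
\begin{equation}\label{fix}
p=\fif\Big(\frac{\omega(p)\A}{1+\omega(p)\A}\Big)
\end{equation}
has a unique solution $p=p(\A)$ in $(0,q_+)$. It is strictly increasing in $\A$. By the implicit function theorem it depends analytically on $\A$, also at $\A=0$, where $p=0$.

The function $s(q)=\omega(q)/a(q)$ is a decreasing bijection of $(0,q_+)$ onto $(0,\infty)$, and $p((s(q)\Z)^{-1})=q$. Let $q_*=p(\Z^{-1})$, so that $s(q_*)=1$. We often omit the argument $q$ in $a$, $s$ and $\omega$.

\subsection{Free--Poisson and free--Kummer distributions}
As in \cite{Pi19}, $\fP(1/\gamma,\beta)$ denotes the free--Poisson law with jump size $1/\gamma$ and rate $\beta$. Its $S$--transform is $\gamma/(\beta+z)$, so
\begin{equation}\label{pois}
\Y\sim\fP(1/\gamma,\beta)\iff\omega(q)=(\beta-q)/\gamma .
\end{equation}
The free--Kummer law $\fK(\alpha,\beta,\gamma)$ was introduced in \cite{Pi19}. For $\alpha>1$ it is the equilibrium measure on $(0,\infty)$ of the potential $\gamma x+\beta\log(1+x)-(\alpha-1)\log x$. The extension to $0<\alpha\le1$ is due to \cite{Sw24}. We need only the following description.

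\begin{proposition}[{\cite[Remark 3.1 and Proposition 5.5]{Sw24}}]\label{kummer}
Let $\alpha,\beta,\gamma>0$. Then $\fK(\alpha,\beta,\gamma)$ is the only compactly supported probability measure on $[0,\infty)$ whose Cauchy transform $G$ satisfies
$$z(1+z)G^2-\big[\gamma z(1+z)-(\alpha-1)(1+z)+\beta z\big]G+\gamma z+\delta=0$$
for some real $\delta$.
\end{proposition}

\subsection{Operator convex functions}
We use the theorem of Kraus and Bendat--Sherman \cite{BS55}; see also \cite{Si19}. A function $F$ which is operator convex on $(A,B)$, where $-\infty\le A<0<B\le\infty$, has the form
$$F(w)=F(0)+F'(0)w+\int_{[1/A,\,1/B]}\frac{w^2}{1-xw}\,\nu(dx)$$
with a finite positive measure $\nu$.

For $t\in[0,\infty]$ and $v>0$ put
$$\phi_t(v)=\frac{v-1}{\lambda_t+(1-\lambda_t)v}.$$
Thus $\phi_\infty(v)=v-1$, and $\phi_t(v)=1+t-(1+t)^2/(v+t)$ for finite $t$. Moreover
\begin{equation}\label{phi}
\phi_t-\phi_\tau=(\lambda_t-\lambda_\tau)\,\phi_t\phi_\tau .
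\end{equation}
A non-constant real linear-fractional function $h$ without a pole in $(0,\infty)$ is an affine function of exactly one $\phi_\tau$. The range of $\phi_\tau$ is $(-1/\lambda_\tau,1/(1-\lambda_\tau))$. If $F$ is operator convex and not affine on $h((0,\infty))$, the substitution $x=\lambda_t-\lambda_\tau$ therefore gives
\begin{equation}\label{rep}
F\circ h=F_0+F_1\phi_\tau+\int_{[0,\infty]}\phi_t\phi_\tau\,\rho(dt),
\end{equation}
where $F_0,F_1$ are constants and $\rho\ne0$ is a finite positive measure.

Suppose that $h$ and $F\circ h$ have finite limits at $0$. Then $\tau>0$, and monotone convergence as $v\downarrow0$ shows that
\begin{equation}\label{int}
\int\lambda_t^{-1}\rho(dt)<\infty .
\end{equation}
In particular $\rho(\{0\})=0$ in this case.

\section{Mixed resolvents of $\U$ and $\V$}\label{sec3}

We test regressions against the variables
$$\W(q)=\frac1q\cdot\frac{\U}{\U+s}=\frac aq\cdot\frac{\U}{a\U+\omega},$$
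which are analytic in $q\in[0,q_+)$. For finite $t\in T$ let
$$p_t=p\Big(\frac{\X}{\Z(\X+t)}\Big),\qquad\omega_t=\omega(p_t),\qquad m_t=\fif\big((\V+t)^{-1}\big),\qquad e_t=t\,m_t .$$
These functions are analytic on $T$, with $p_\infty=m_\infty=0$ and $e_\infty=1$. The function $p_t$ is strictly decreasing and $p_t\le q_*$. The functions $\omega_t$ and $e_t$ are strictly increasing.

With $\D_t=\Z(\X+t)+\omega_t\X$ we define
$$P_t(q)=\fif\Big(\frac{\Z}{\D_t(\Z+a)}\Big),\qquad Q_t(q)=\fif\Big(\frac{\X\Z}{\D_t(\Z+a)}\Big),\qquad N_t=\frac{Q_t}{P_t}.$$
So $N_t(q)$ is the mean of $\X$ with respect to the weight $\frac{(1+t)\Z}{\D_t}\cdot\frac{2+a}{\Z+a}$. This shows that $N$ is positive and analytic on $T\times I$, and that
\begin{equation}\label{Ninf}
qN_\infty(q)=\fif\Big(\frac{a\X}{\Z+a}\Big)=a-(1+a)q .
\end{equation}
The dependence between $\U$ and $\V$ is measured by the positive function
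$$k_t(q)=\frac1{m_t}\,\fif\big((\V+t)^{-1}\W(q)\big).$$
It is analytic on $T\times[0,q_+)$, and $k_\infty=1$.

\begin{lemma}\label{two}
For $0<q<q_+$ and finite $t\in T$ we have $\fif(\W(q))=1$, $\fif(\X\W(q))=N_\infty(q)$, $m_t=\fif(\Z/\D_t)$, and
\begin{equation}\label{mixed}
q\,m_t\,k_t(q)\,\big[t+(1-s)N_t(q)\big]=q-p_t .
\end{equation}
\end{lemma}

The proof uses Haagerup's factorization \cite{Ha97}, in the way it was used for bi-free $S$--transforms in \cite{Vo15,HW17}. A related formula for two resolvents of $\U$ is \cite[Theorem 4.1]{Sw24}.

Expanding $q\W(q)$ in powers of $1/s$, we see that for $\B\in\mathcal A$
\begin{equation}\label{test}
\fif(\B|\U)\text{ is a scalar}\iff\fif(\B\W(q))=\fif(\B)\ \text{ for all }q\in(0,q_+).
\end{equation}
To rewrite \eqref{mixed} in a more useful form, we introduce
$$g_t(q)=a-\omega_t-\frac{q-p_t}{m_t},\qquad\pi_t(a)=(1+a)(a-\omega_t)-ta,\qquad M(q)=q(1-s)(1+a)-a .$$

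\begin{lemma}\label{ident}
Let $t\in T$ be finite. On $I\setminus\{1\}$ the function $g_t$ is convex and
\begin{equation}\label{chord}
\pi_t(a)P_t=m_tg_t,\qquad\pi_t(a)Q_t=(1+a)(q-p_t)-e_ta .
\end{equation}
For $0<q<q_+$ we have
\begin{gather}
g_t/k_t=a+M-tq+e_t\,q\,\omega[q,p_t],\label{key}\\
q\,\fif(\V\W(q))=\fif(\X\U)+q(1-s)N_\infty=\fif(\X\U)-M-\omega .\label{lin}
\end{gather}
\end{lemma}

We have $\pi_t(-1)=t$ and $\pi_t(0)<0$. So for $0<t<\infty$ the function $g_t$ has one negative and one positive zero in $I$, and it is negative between them. Our argument needs both zeros, although $k_t$ has so far been defined only near $[0,q_+)$. One regression is enough to reach them.

\begin{proposition}\label{cont}
Suppose that $\fif(\phi_\tau(\V)|\U)$ is a scalar for some $\tau\in T$. Then there is $\kappa>0$ such that
\begin{equation}\label{s}
1-s=\kappa\,\frac{q-q_*}{qN_\tau}.
\end{equation}
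The functions $\omega$ and $M$ extend analytically to $I$. The function $k$ extends to a positive analytic function on $T\times I$, with $k_\tau=k_\infty=1$ and $k_t(1)=1$. For finite $t\in T$, the function $n_t=1/k_t-1$ satisfies
\begin{equation}\label{gn}
g_tn_t\equiv e_t\,q\,\omega[q,p_t]-e_\tau\,q\,\omega[q,p_\tau]\qquad\text{on }I .
\end{equation}
\end{proposition}

\section{An inequality of Hardy type}\label{sec4}

Let $L(x)=x-1-\log x\ge0$. The next lemma is a nonlinear form of the integration by parts which proves Hardy's inequality.

\begin{lemma}\label{hardy}
Let $u<0\le c<1$. Let $k$ be positive and analytic on $[u,1]$ with $k(1)=1$, and put $n=1/k-1$. Let $g$ be analytic and convex on $[u,1)$, with at most a simple pole at $1$ and with $g(c)\le0$. Then
\begin{multline}\label{H}
\int_u^1(1-k)\,\frac{d}{dq}\big((gn)[q,c]\big)\,dq\\
\ge|g(c)|\left(L\Big(\frac1{k(c)}\Big)+\int_u^1\frac{L\big(k(q)/k(c)\big)}{(q-c)^2}\,dq\right)+\frac{g(u)}{c-u}\,L\Big(\frac1{k(u)}\Big).
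\end{multline}
\end{lemma}

In the rest of this section we assume the hypothesis of Proposition \ref{cont}. We put
$$J(q)=\omega[q,p_\tau],\qquad T_0=(0,\infty)\setminus\{\tau\}.$$
By \eqref{pois}, $\Y$ is free--Poisson exactly when $J$ is constant. The next lemma expresses this one function through $g_tn_t$, for every $t\in T_0$.

\begin{lemma}\label{split}
For $t\in T_0$ let $c_t=p_t+e_t\,\frac{p_\tau-p_t}{e_t-e_\tau}$ and $\theta_t=p_t/c_t$. Then $p_t<c_t<1$, $g_t(0)<0$ and $g_t(c_t)<0$. Also $c_t\to q_*$ as $t\to\infty$. On $I$ we have
\begin{gather}
g_tn_t\equiv(e_t-e_\tau)\,q\,(q-c_t)\,J[q,p_t],\label{gnJ}\\
(e_t-e_\tau)J=\theta_t\,(g_tn_t)[q,0]+(1-\theta_t)\,(g_tn_t)[q,c_t]+\mathrm{const}.\label{Jgn}
\end{gather}
\end{lemma}

For $0<q<q_+$ we have $\fif(\phi_t(\V)(\W(q)-1))=(1+t)^2m_t(1-k_t(q))$. The right side is analytic on $T\times I$, because $k_\infty=1$, and it vanishes at $t=\tau$. Hence
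\begin{equation}\label{d}
d_t(q)=\frac{(1+t)^2m_t\,(1-k_t(q))}{\lambda_t-\lambda_\tau}
\end{equation}
extends analytically to $T\times I$. By \eqref{phi} and continuity in $t$,
\begin{equation}\label{dcov}
d_t(q)=\fif\big((\phi_t\phi_\tau)(\V)\,(\W(q)-1)\big),\qquad t\in T,\quad 0<q<q_+ .
\end{equation}

\begin{proposition}\label{energy}
There is a continuous function $\varepsilon:T\to(0,\infty)$ such that
\begin{equation}\label{E}
\int_u^1d_t\,J'\,dq\ \ge\ \varepsilon(t)\int_0^1d_t^2\,dq-R_u(t)\qquad\text{for all }t\in T,
\end{equation}
where $u$ and $R_u$ are as follows.
\begin{itemize}
\item[(a)] If $\X$ is invertible, then $u=q_-$ and $R_u=0$.
\item[(b)] Otherwise, $u\in I$ is any point for which $1+a(u)$ is small enough. Then $R_u(t)=C/t$ for $t\le C(1+a(u))$ and $R_u(t)=0$ for larger $t$, with $C$ independent of $u$ and $t$.
\end{itemize}
\end{proposition}

\section{Free regression characterization with operator convex functions}\label{sec5}

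\subsection{The characterization theorem}

\begin{theorem}\label{main}
Let $\X,\Y$ be free, bounded, non-negative and non-degenerate random variables in a tracial $W^*$--probability space, and define $\U,\V$ by \eqref{uv}. Let $h$ be a non-constant real linear-fractional function without a pole in $(0,\infty)$. Let $F$ be operator convex and not affine on $h((0,\infty))$. If $\X$ is not invertible, assume that $h$ and $F\circ h$ extend continuously to $0$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\fif(h(\V)|\U)$ and $\fif((F\circ h)(\V)|\U)$ are scalars.
\item[(ii)] $\X\sim\fK(\alpha,\beta,\gamma)$ and $\Y\sim\fP(1/\gamma,\beta)$ for some $\alpha,\beta,\gamma>0$.
\item[(iii)] $\fif(\B|\U)$ is a scalar for every $\B\in W^*(\V)$.
\end{itemize}
If they hold, then $\V\sim\fP(1/\gamma,\alpha)$.
\end{theorem}

Operator concave functions are covered by a change of sign. On $(0,\infty)$ the functions $w\log w$ and $w^r$, $r\in[-1,0)\cup(1,2]$, are operator convex. The functions $\log w$ and $w^r$, $0<r<1$, are operator concave. A linear-fractional function is operator convex or concave on each side of its pole. This gives the following special cases.

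\begin{corollary}
Let $\X,\Y,\U,\V$ be as in Theorem \ref{main}. For each pair below, both members have constant regression on $\U$ if and only if {\rm(ii)} holds.
\begin{enumerate}
\item For arbitrary $\X$: the pairs $(\V,\V^r)$ with $0<r\le2$, $r\ne1$; the pair $(\V,\V\log\V)$; the pairs $((\V+\tau)^{-1},(\V+t)^{-1})$ with $0<\tau<t<\infty$.
\item For invertible $\X$: the pairs $(\V,\V^r)$ and $(\V^{-1},\V^{-r})$ with $-1\le r\le2$, $r\notin\{0,1\}$; the pairs $(\V,\log\V)$ and $(\V^{-1},\log\V)$.
\end{enumerate}
\end{corollary}

\subsection{The second regression is needed}

\begin{proposition}\label{example}
There exist free, bounded, positive, invertible and non-degenerate $\X,\Y$ such that $\fif(\V|\U)$ is a scalar and $\Y$ is not free--Poisson.
\end{proposition}

For this pair, condition (i) holds with $h(v)=v$ and $F(w)=\max\{w-\|\V\|,0\}$. So operator convexity in Theorem \ref{main} cannot be replaced by ordinary convexity alone.

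\section{Concluding remarks}

By \eqref{rep}, the admissible second functions form a cone generated by the products $\phi_t\phi_\tau$, modulo affine functions of $\phi_\tau$. The pairs treated in \cite{Pi19,Sw24} are those with $t,\tau\in\{0,\infty\}$. Theorem \ref{main} covers every $\tau$ and every mixture over $t$, subject to the stated condition at zero.

Our argument does not reach the pairs $(\V,\V^r)$ with $r\notin[-1,2]$, nor pairs such as $(\V^{1/2},\V^{-1/2})$ in which neither function is linear-fractional. We also do not know whether strict convexity of $F$ is sufficient.

\section{Proofs of Sec. \ref{sec3}}

\subsection{Proof of Lemma \ref{two}}
\begin{proof}
All terms are analytic in $(q,t)$, so we may assume that $s$ and $t$ are large. Put
$$\A_1=(s\Z)^{-1},\qquad\A_2=\frac{\X}{\Z(\X+t)},\qquad q_1=q,\qquad q_2=p_t .$$
Let $\bar q_j=1-q_j$, $w_j=\omega(q_j)$ and $\eta_j=\eta(q_j)$, so that $q_j\eta_j=\bar q_jw_j$. By \eqref{fix} and the definition of $\eta$, the variables
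$$\xi_j=\frac{w_j\A_j}{1+w_j\A_j}-q_j,\qquad\zeta_j=\frac{\Y}{\Y+\eta_j}-q_j$$
are centered. Their norms are $O(q_j)$ as $s,t\to\infty$. We have
$$(\bar q_j-\xi_j)(1+\A_j\Y)(\bar q_j-\zeta_j)=(\bar q_j-\xi_j)(\bar q_j-\zeta_j)+\frac{\bar q_j}{q_j}(q_j+\xi_j)(q_j+\zeta_j)=\bar q_j+\frac{\xi_j\zeta_j}{q_j}.$$
This gives the norm convergent expansion
\begin{equation}\label{fact}
(1+\A_j\Y)^{-1}=\frac1{\bar q_j}\,(\bar q_j-\zeta_j)\sum_{i\ge0}\Big(-\frac{\xi_j\zeta_j}{q_j\bar q_j}\Big)^i\,(\bar q_j-\xi_j).
\end{equation}
A non-empty alternating word in $\xi_j,\zeta_j$ which ends with $\zeta_j$ is orthogonal to $W^*(\X)$. Therefore
\begin{equation}\label{sub}
\fif\big((1+\A_j\Y)^{-1}\B\big)=\fif\big((1+w_j\A_j)^{-1}\B\big),\qquad\B\in W^*(\X).
\end{equation}

The map $\B\mapsto\Z^{-1/2}\B\Z^{1/2}$ fixes $\X$ and sends $\U$ to $s\A_1\Y$. So \eqref{sub} with $j=1$ gives the first two formulas of the lemma. The same map sends $\X(1+\U)+t$ to $(\X+t)(1+\A_2\Y)$, and $\X(1+\U)=(1+\U)^{-1/2}\V(1+\U)^{1/2}$. So \eqref{sub} with $j=2$ gives $m_t=\fif(\Z/\D_t)$. These two similarities also show that
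$$H:=q\,m_tk_t(q)=\fif\big((\X+t)^{-1}\A_1(1+\Y\A_1)^{-1}\,\Y\,(1+\A_2\Y)^{-1}\big).$$

We insert \eqref{fact} for $j=2$ and its adjoint for $j=1$. Put
$$\B=(\bar q_2-\xi_2)\frac{\A_1}{\X+t}(\bar q_1-\xi_1)=\frac{\Z}{s\,\D_t(\Z+a)},\qquad\B'=(\bar q_1-\zeta_1)\Y(\bar q_2-\zeta_2).$$
We claim that
$$\fif\big(\B(\zeta_1\xi_1)^i\,\B'(\xi_2\zeta_2)^l\big)=\delta_{il}\,\fif(\B)\fif(\B')\big(\fif(\xi_1\xi_2)\fif(\zeta_1\zeta_2)\big)^i .$$
To see this, split $\B$ and $\B'$ into their means and centered parts. The term with two centered parts vanishes by freeness. A term with one centered part pairs an alternating word of odd length with one of even length, so it vanishes by \cite[Lemma 5.18]{NS}. The same lemma evaluates the remaining term. Summing over $i$, we get
\begin{equation}\label{geo}
H\big[q_1q_2\bar q_1\bar q_2-\fif(\xi_1\xi_2)\fif(\zeta_1\zeta_2)\big]=q_1q_2\,\fif(\B)\fif(\B').
\end{equation}
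Partial fractions in $\Y$ give
$$(\eta_1-\eta_2)\fif(\zeta_1\zeta_2)=\bar q_1\bar q_2(w_1-w_2),\qquad(\eta_1-\eta_2)q_1q_2\fif(\B')=\bar q_1\bar q_2w_1w_2(q_2-q_1).$$
Furthermore,
\begin{align*}
q_1q_2(\eta_1-\eta_2)-(w_1-w_2)\fif(\xi_1\xi_2)
&=\fif\big(w_1(\bar q_1-\xi_1)(q_2+\xi_2)-w_2(q_1+\xi_1)(\bar q_2-\xi_2)\big)\\
&=w_1w_2\,\fif\big((\A_2-\A_1)(\bar q_1-\xi_1)(\bar q_2-\xi_2)\big)\\
&=w_1w_2\,\fif\big(\B\,((s-1)\X-t)\big).
\end{align*}
After multiplication by $\eta_1-\eta_2$, equation \eqref{geo} therefore becomes $H[(s-1)Q_t-tP_t]=(p_t-q)P_t$. This is \eqref{mixed}.
\end{proof}

\subsection{Proof of Lemma \ref{ident}}
\begin{proof}
The function $g_t$ is convex because $a$ is. One checks directly that
$$\D_t-\pi_t(a)=(\Z+a)(\X+t+\omega_t-a).$$
By \eqref{fix}, $p_t=\omega_t\fif(\X/\D_t)$. Hence $\fif(\Z(\X+t)/\D_t)=1-p_t$, and
$$\pi_t(a)P_t=\fif\Big(\frac\Z{\Z+a}\Big)-\fif\Big(\frac{\Z(\X+t+\omega_t-a)}{\D_t}\Big)=p_t-q+m_t(a-\omega_t)=m_tg_t .$$
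The second part of \eqref{chord} follows from $Q_t=m_t-(1+a)P_t$. Using \eqref{mixed}, \eqref{chord} and $as=\omega$, we obtain
\begin{align*}
\frac{g_t}{k_t}&=\frac q{q-p_t}\Big[e_tg_t+(1-s)\big((1+a)(q-p_t)-e_ta\big)\Big]\\
&=q(1-s)(1+a)-tq+e_t\,q\,\frac{\omega-\omega_t}{q-p_t}.
\end{align*}
This is \eqref{key}. Finally,
$$q\,\fif(\V\W(q))=\fif\Big(\X\,\frac{(1+\U)\U}{\U+s}\Big)=\fif(\X\U)+q(1-s)\fif(\X\W(q)).$$
Now Lemma \ref{two} and \eqref{Ninf} give \eqref{lin}.
\end{proof}

\subsection{Proof of Proposition \ref{cont}}
\begin{proof}
Let $\tau<\infty$. By \eqref{test}, $k_\tau=1$, and \eqref{mixed} reads $q(1-s)m_\tau N_\tau=(1-e_\tau)q-p_\tau$. The left side vanishes at $q_*$. Hence \eqref{s} holds, and
\begin{equation}\label{kap1}
\kappa=(1-e_\tau)/m_\tau,\qquad p_\tau=(1-e_\tau)q_* .
\end{equation}
For $\tau=\infty$ the same reasoning, applied to \eqref{lin}, gives \eqref{s} with
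\begin{equation}\label{kap2}
\kappa=\fif(\V),\qquad\fif(\X\U)=\kappa q_* .
\end{equation}

We use \eqref{s} to define $s$ on $I\setminus\{0\}$. For finite $t$ we have $m_tN_t(1)=\fif(\X\Z/\D_t)=1-e_t-p_t$. Also $N_\infty(1)=\fif(\X)=\fif(\V)-\fif(\X\U)$. So in both cases $N_\tau(1)=\kappa(1-q_*)$, that is, $s(1)=0$. It follows that $\omega=as$ and $M=1+(1+a)(q-1-qs)$ are analytic at $1$. They are analytic on the rest of $I$ because
\begin{equation}\label{omM}
\omega=a-\kappa\,\frac aq\cdot\frac{q-q_*}{N_\tau},\qquad M=\kappa\,\frac{(1+a)(q-q_*)}{N_\tau}-a .
\end{equation}

Formula \eqref{mixed} now says that near $T\times[0,q_+)$
\begin{equation}\label{kext}
k_t(q)\Big[e_tq+\kappa\,m_t\,(q-q_*)\frac{N_t}{N_\tau}\Big]=q-p_t .
\end{equation}
For every $t\in T$, the bracket and the right side are both negative if $q<0$, and both positive if $q>q_*$. Since $q_*<q_+$, this extends $k$ to a positive analytic function on $T\times I$. At $q=1$ the bracket equals $e_t+m_tN_t(1)=1-p_t$, so $k_t(1)=1$.

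The identities $k_\tau=k_\infty=1$ and \eqref{key} persist by analyticity. As $g_t\equiv a$, formula \eqref{key} gives
$$g_tn_t\equiv M+e_t\,q\,\omega[q,p_t].$$
It remains to note that $M+e_\tau q\,\omega[q,p_\tau]\equiv0$. For finite $\tau$ this is the case $t=\tau$ of the last display. For $\tau=\infty$ it follows from \eqref{lin}.
\end{proof}

\section{Proofs of Sec. \ref{sec4}}

\subsection{Proof of Lemma \ref{hardy}}
\begin{proof}
Let $\ell=L(1/k)=n-\log(1+n)$. Then
$$\ell'=(1-k)n',\qquad(1-k)n-\ell=L(k),\qquad(1-k)(n-n(c))-(\ell-\ell(c))=L\big(k/k(c)\big).$$
Differentiate the identity $(gn)[q,c]=g[q,c]\,n+g(c)\,n[q,c]$, and the same identity with $\ell$ in place of $n$. Comparing the results, we find
$$(1-k)\frac d{dq}(gn)[q,c]=\frac d{dq}(g\ell)[q,c]+L(k)\,\frac d{dq}g[q,c]-g(c)\,\frac{L(k/k(c))}{(q-c)^2}.$$
The middle term on the right is non-negative, because $g$ is convex. The function $\ell$ vanishes at $1$ at least to second order, so $g\ell$ vanishes there. The integral of the first term is therefore
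$$\frac{|g(c)|\,\ell(c)}{1-c}+\frac{|g(c)|\,\ell(c)+g(u)\ell(u)}{c-u}\ \ge\ |g(c)|\,\ell(c)+\frac{g(u)\ell(u)}{c-u}.$$
This proves \eqref{H}.
\end{proof}

\subsection{Proof of Lemma \ref{split}}
\begin{proof}
We have
$$\omega[q,p_t]=J+(p_t-p_\tau)J[q,p_t],\qquad J=J(p_t)+(q-p_t)J[q,p_t].$$
Substitution in \eqref{gn} gives \eqref{gnJ}. Take divided differences of \eqref{gnJ} at $0$ and at $c_t$. Since $\theta_t(q-c_t)+(1-\theta_t)q=q-p_t$, we obtain \eqref{Jgn}.

Next we locate $c_t$. For $t\in T$ consider the line $l_t(y)=p_t+e_ty$. For finite $t$ let $b_t$ be the positive root of $\pi_t$, put $y_t=b_t/(1+b_t)$, and define $r_t\in(0,1)$ by $a(r_t)=b_t$. By \eqref{chord}, $g_t<0$ on $[0,r_t)$, and $q-l_t(a/(1+a))$ has the sign of $\pi_t(a)$. In particular $r_t=l_t(y_t)$.

Let $t<t'$ in $T$. We claim that $r_t<l_{t'}(y_t)$. For $a>0$ the number $\pi_t(a)$ is strictly decreasing in $t$. So if $t'$ is finite, then $\pi_{t'}(b_t)<0$, which gives the claim and also $y_t<y_{t'}$. If $t'=\infty$, the claim is the inequality $\fif(b_t/(\Z+b_t))<b_t/(1+b_t)$.

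On the other hand $l_t(0)>l_{t'}(0)$. So $l_t$ and $l_{t'}$ cross at a point of $(0,y_t)$. Applying this to $t\in T_0$ and $\tau$, in whichever order they come, we get
$$0<y^*:=\frac{p_\tau-p_t}{e_t-e_\tau}<y_t .$$
Hence $c_t=l_t(y^*)\in(p_t,r_t)$, and $g_t(c_t)<0$.

Finally let $t\to\infty$. If $\tau<\infty$, then $c_t\to p_\tau/(1-e_\tau)=q_*$ by \eqref{kap1}. If $\tau=\infty$, then $c_t=p_t/(1-e_t)$. Here $tp_t\to\fif(\Y)\fif(\X/\Z)=\fif(\X\U)$ and $t(1-e_t)\to\fif(\V)$. So $c_t\to q_*$ by \eqref{kap2}.
\end{proof}

\subsection{Proof of Proposition \ref{energy}}
\begin{proof}
Let $\G_t=(\lambda_t+(1-\lambda_t)\V)^{-1}$, $\mu_t=\fif(\G_t)$ and $\sigma_t=\fif(\V\G_t\G_\tau)$. The functions $\mu$ and $\sigma$ are positive and continuous on $T$, and
\begin{equation}\label{musig}
(1+t)m_t=\mu_t,\qquad e_t-e_\tau=(\lambda_t-\lambda_\tau)\sigma_t .
\end{equation}
Fix $t\in T_0$, and let $\mathcal H(c)$ be the left side of \eqref{H} for $g=g_t$, $k=k_t$. By \eqref{Jgn} and \eqref{d},
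\begin{equation}\label{EH}
\int_u^1d_tJ'\,dq=\frac{(1+t)\mu_t}{\sigma_t(\lambda_t-\lambda_\tau)^2}\Big(\theta_t\mathcal H(0)+(1-\theta_t)\mathcal H(c_t)\Big).
\end{equation}
By Lemma \ref{split}, we may apply Lemma \ref{hardy} with $c=0$ and with $c=c_t$. We estimate the two terms on the right of \eqref{H} separately.

\textbf{Step 1.} \emph{The first term.} Let $K\subset T$ be compact and $t\in K\cap T_0$. On $K\times[0,1]$ the function $k$ lies between two positive constants. So for $c\in[0,1)$ the large parenthesis in \eqref{H} is at least a positive constant times
$$(1-k_t(c))^2+\int_0^1(k_t-k_t(c))^2\,dq\ \ge\ \frac12\int_0^1(1-k_t)^2\,dq .$$
Moreover, the quantity
$$\frac{\theta_t|g_t(0)|+(1-\theta_t)|g_t(c_t)|}{1+t}$$
is bounded away from zero on $K\cap T_0$. For bounded $t$ this holds because $\theta_t\ge p_t$, and $p_t|g_t(0)|$ is positive and continuous on $T\setminus\{\infty\}$. For $t\to\infty$ it holds because $\theta_t\to0$ and $g_t(c_t)/(1+t)\to-q_*$.

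Consequently the first term contributes to \eqref{EH} at least a positive constant times
$$\frac{(1+t)^2\mu_t}{\sigma_t(\lambda_t-\lambda_\tau)^2}\int_0^1(1-k_t)^2\,dq=\frac1{\mu_t\sigma_t}\int_0^1d_t^2\,dq .$$
The constant depends on $K$ but not on $u$. Exhausting $T$ by compact intervals, we obtain a continuous function $\varepsilon>0$ as required.

\textbf{Step 2.} \emph{The second term.} Write $a=a(u)$. By \eqref{chord}, this term is non-negative whenever
$$\pi_t(a)=t|a|-(1+a)(\omega_t+|a|)\ge0 .$$
In case (a) we have $a=-1$, so this is always so.

In case (b) we have $\tau>0$, and we put $t_1=\min\{1,\tau/2\}$. Assume that $a\le-1/2$, which keeps $|u|$ away from zero. Since $\omega_t\le\fif(\Y)$, the term can be negative only for $t\le C(1+a)$. We take $1+a$ so small that this forces $t\le t_1$.

For $t\le t_1$ the factor in front of \eqref{EH} equals $(1+t)^2m_t/((\lambda_\tau-\lambda_t)(e_\tau-e_t))$, which is at most $Cm_t$. Also $L(1/k)\le1/k+k$ and $c-u\ge|u|$. So it suffices to prove that
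\begin{equation}\label{bad}
\frac{m_t\,|g_t(u)|}{|u|}\Big(\frac1{k_t(u)}+k_t(u)\Big)\le\frac Ct,\qquad t\le t_1 .
\end{equation}
The weight $(1+\tau)\Z/\D_\tau$, which is $1$ for $\tau=\infty$, lies between two positive constants. Hence
$$\frac1{N_\tau(u)}\le C\fif\Big(\frac1{\Z+a}\Big)\le C\min\Big\{2|u|,\frac1{1+a}\Big\}.$$
By \eqref{omM}, $|\omega(u)|+|M(u)|\le C|u|$. Then \eqref{key} gives $|g_t(u)|/k_t(u)\le C|u|$. Since $m_t\le1/t$, this bounds the first summand in \eqref{bad}.

For the second summand, $|g_t(u)|\le C|u|$ because $1/m_t\le\|\V\|+1$. Both terms in the bracket of \eqref{kext} are negative at $q=u$, so $m_tk_t(u)\le(u-p_t)/(tu)\le C/t$. This proves \eqref{bad}.

We have obtained \eqref{E} for $t\in T_0$. In case (b), $R_u$ vanishes near $\tau$ and near $\infty$ once $1+a$ is small. In both cases \eqref{E} extends to all of $T$ by continuity.
\end{proof}

\section{Proofs of Sec. \ref{sec5}}

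\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Clearly (iii) implies (i). We use an auxiliary condition:
\begin{itemize}
\item[$(\star)$] $\omega$ and $M$ are affine on $(0,q_+)$.
\end{itemize}

\textbf{Step 1.} \emph{Condition $(\star)$ implies {\rm(iii)}.} By \eqref{lin} and \eqref{Ninf},
$$M+\omega=-(a-\omega)\,\fif\Big(\frac\X{\Z+a}\Big).$$
With the affine extensions of $M$ and $\omega$, this identity holds on $(0,1)$. Letting $q\to1$ gives $M(1)+\omega(1)=-\fif(\X)$. So the affine function $\fif(\X\U)-M-\omega$ equals $\fif(\V)$ at $1$. By \eqref{lin} it vanishes at $0$. Therefore
\begin{equation}\label{slope}
\fif(\X\U)-M-\omega=\fif(\V)\,q .
\end{equation}
By \eqref{lin} and \eqref{test}, $\fif(\V|\U)$ is a scalar, and Proposition \ref{cont} applies with $\tau=\infty$.

For $0<t<\infty$, formula \eqref{gn} now shows that $g_tn_t$ is affine on $I$. It vanishes at the two zeros of $g_t$, so $n_t=0$ and $k_t=1$. Thus every resolvent $(\V+t)^{-1}$, $t>0$, has constant regression on $\U$. These resolvents span a weak-$*$ dense subspace of $W^*(\V)$, and (iii) follows.

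\textbf{Step 2.} \emph{Condition $(\star)$ is equivalent to {\rm(ii)}.} The function $\omega$ is positive and strictly decreasing on $[0,q_+)$. So it is affine exactly when $\omega=(\beta-q)/\gamma$ with $\beta,\gamma>0$, that is, when $\Y\sim\fP(1/\gamma,\beta)$. Assume this.

Put $z=-1-a$ and let $G$ be the Cauchy transform of $\X$. Then $q=(1+z)G(z)$, and for any real $\alpha$
$$\gamma M-(1-\alpha)q=z(1+z)G^2-\big[\gamma z(1+z)-(\alpha-1)(1+z)+\beta z\big]G+\gamma z+\gamma .$$
Hence $M$ is affine with slope $(1-\alpha)/\gamma$ exactly when $G$ solves the equation of Proposition \ref{kummer}. In that case \eqref{slope} gives $\alpha=\gamma\fif(\V)>0$. The equivalence now follows from Proposition \ref{kummer}.

To identify $\V$, put $k_t=1$ in \eqref{key}, cancel $a$ and compare slopes. This gives
$$tm_t^2+(\gamma t+\alpha-1)m_t=\gamma,\qquad\text{that is,}\qquad t=\frac1{m_t}-\frac\alpha{\gamma+m_t}.$$
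So the $r$--transform of $\V$ is $\alpha/(\gamma-z)$, and $\V\sim\fP(1/\gamma,\alpha)$.

It remains to show that (i) implies $(\star)$. Assume (i), and take $\tau$ and $\rho$ from \eqref{rep}. Then $\tau\in T$, the measure $\rho$ is carried by $T$, and the results of Section \ref{sec4} apply.

\textbf{Step 3.} \emph{We have}
\begin{equation}\label{zero}
\int_Td_t(q)\,\rho(dt)=0\qquad\text{for all }q\in I .
\end{equation}
For $0<q<q_+$ this follows from \eqref{rep}, \eqref{test} and \eqref{dcov}. So it is enough to show that the integral is analytic on $I$. If $\X$ is invertible, this holds because $T$ is compact.

Otherwise, we show that each $q^\circ\in I$ has a complex neighbourhood on which $|m_tk_t|\le C/t$ for all $t\le\min\{1,\tau/2\}$. Then $|d_t|\le C/t$ there, and \eqref{int} gives the analyticity.

If $q^\circ\in[0,q_+)$, we use $|m_tk_t(q)|\le\|\W(q)\|/t$. If $q^\circ<0$ or $q^\circ>q_*$, then $1-s(q^\circ)>0$ by \eqref{s}. For $q$ near $q^\circ$ the numbers $(2+a)/(1+x+a)$, $0\le x\le\|\X\|$, have uniformly small arguments. Hence so do the numbers $N_t(q)$, uniformly in $t$. It follows that $(1-s)N_t$ has positive real part on a neighbourhood independent of $t$. There \eqref{kext} gives $|m_tk_t|\le|q-p_t|/(t|q|)$, as needed.

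\textbf{Step 4.} \emph{There is $t_*\in T$ such that $d_{t_*}=0$ on $[0,1]$.} Integrate \eqref{E} with respect to $\rho$. The bounds of Step 3 justify Fubini's theorem on $[u,1]\times T$, so the left side vanishes by \eqref{zero}. Therefore
$$\int_T\varepsilon(t)\int_0^1d_t^2\,dq\,\rho(dt)\le\int_TR_u(t)\,\rho(dt).$$
If $\X$ is invertible, the right side is zero. Otherwise it tends to zero as $u\downarrow q_-$, by \eqref{int}. Hence $d_t=0$ on $[0,1]$ for $\rho$-almost every $t$. Since $\rho\ne0$, such a $t_*$ exists.

\textbf{Step 5.} \emph{Conclusion.} For $t\in T_0$, formulas \eqref{gnJ}, \eqref{d} and \eqref{musig} give
$$q\,(q-c_t)\,J[q,p_t]\equiv\frac{g_t}{1+t}\cdot\frac{d_t}{\mu_t\sigma_tk_t}.$$
Let $t\to t_*$ along a sequence in $T_0$ for which $c_t$ converges to some $c\le1$. By Lemma \ref{split}, $c\ge p_{t_*}>0$ if $t_*$ is finite, and $c=q_*>0$ if $t_*=\infty$.

For each $q\in(0,1)$ the ratio $g_t(q)/(1+t)$ stays bounded, so the right side tends to zero. A pointwise limit of affine functions is affine. Hence $q(q-c)J[q,p_{t_*}]$ is affine on $(0,1)$, and by continuity on $[0,1]$. It vanishes at the distinct points $0$ and $c$, so it is identically zero. Thus $J$ is constant and $\omega$ is affine.

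Finally, $M\equiv-e_\tau qJ$, as noted at the end of the proof of Proposition \ref{cont}. So $M$ is affine too, and $(\star)$ holds.
\end{proof}

\subsection{Proof of Proposition \ref{example}}
\begin{proof}
For $x,y>1$ the free binomial law with $S$--transform $(x+y+z)/(x+z)$ has compact support in $(0,1)$; see \cite{SW14}. Let $\B_1$ and $\B_2$ have this law with $(x,y)=(4,2)$ and $(x,y)=(2,2)$, respectively. Let $\B_3\sim\fP(2/3,6)$, and let the three variables be free. Put
$$\X=\B_1^{-1}-1,\qquad\Y=\B_3^{1/2}\B_2\B_3^{1/2}.$$
Then $q_+=1$ and
$$a=\frac q{1-q}\,S_{\B_1}(-q)=\frac{q(6-q)}{(1-q)(4-q)},\qquad\omega=\frac23\cdot\frac{(6-q)(2-q)}{4-q}.$$
The function $\omega$ is not affine, so $\Y$ is not free--Poisson. From \eqref{Ninf} and $s=\omega/a$ we get
$$N_\infty=\frac2{4-q},\qquad q(1-s)=\frac23\,(4-q)\Big(q-\frac12\Big).$$
Moreover $\fif(\X)=N_\infty(1)=2/3$ and $\fif(\X\U)=\fif(\Y)\fif(1-\B_1)=2/3$, so $\fif(\V)=4/3$. Now \eqref{lin} gives $\fif(\V\W(q))=4/3$ for all $q\in(0,1)$. By \eqref{test}, $\fif(\V|\U)=4/3$.
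\end{proof}

\end{document}
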